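# A Covering Proof of Convergence for Value-Function-based Sequential Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-level Value-Function-based Sequential Minimization (BVFSM) replaces a Bi-Level Optimization (BLO) problem by a sequence of penalized single-level problems. Its main theorem, due to Liu, Liu, Zeng, Zhang and Zhang, states that the resulting value-functions epiconverge and that limits of their minimizers are optimal, without any convexity. The existing proof uses four lemmas and an external theorem on epiconvergence. We give a shorter, self-contained proof from one observation: the total penalty tends to zero at each feasible point, and tends to infinity uniformly near each infeasible point. A finite cover then yields all the conclusions. The argument needs no differentiability and no limit result for the lower-level value-function. It also shows that the whole sequence of optimal values converges, and it identifies the limit of BVFSM when no constraint qualification is imposed.

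## 1 Introduction

Learning tasks such as hyper-parameter optimization and meta learning [3] contain one optimization problem inside another. With functional constraints, the optimistic form of such a Bi-Level Optimization (BLO) problem is

$$
\min_{x\in\mathcal X,\;y\in\mathbb R^n}F(x,y)\quad\text{s.t.}\quad H_j(x,y)\le 0\ \ (1\le j\le J),\quad y\in\mathcal S(x),\tag{1}
$$

where $\mathcal X\subset\mathbb R^m$ is nonempty and compact, and

$$
\mathcal S(x):=\operatorname*{argmin}_z\{f(x,z):h_j(x,z)\le 0\ \ (1\le j\le J')\}.
$$

We call $F$ the Upper-Level (UL) objective and $f$ the Lower-Level (LL) objective. Either list of constraints may be empty.

Liu et al. [1] proposed Bi-level Value-Function-based Sequential Minimization (BVFSM) for Eq. (1). The method first approximates the LL optimal value by a regularized barrier problem with value $f_k^*(x)$. It then moves all constraints, including $f(x,y)\le f_k^*(x)$, into the UL objective. Their main result [1, Theorem 1] is that these approximations converge to Eq. (1), even when the LL problem is non-convex.

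The difficulty is that the two approximations are nested, so the penalized constraint itself changes with $k$. The proof in [1] follows a sequence of approximate solutions through both layers. To show that a cluster point is feasible, it must establish how $f_k^*$ behaves at moving points and how the penalties behave at moving arguments.

We start instead from an infeasible point. If it violates no explicit constraint, then some strictly feasible LL point $z$ has a smaller LL objective. This single $z$ excludes a whole neighborhood for all large $k$. By compactness, finitely many such neighborhoods suffice. Our contributions are the following.

- We prove [1, Theorem 1] in full from one short lemma and a finite cover. The auxiliary functions enter only through monotonicity and their values at $0$ and $\pm\varepsilon$. No result of variational analysis is invoked.
- The same proof gives more. It assumes neither differentiability nor $\mathcal S(x)\neq\emptyset$, and the optimal values converge along the whole sequence.
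- The constraint qualification is used in only one step. Omitting that step identifies the limit of BVFSM in general, which settles when the theorem extends to several LL constraints.

## 2 Related Works

BVFSM combines the value-function reformulation of Outrata [4] and Ye and Zhu [5] with sequential unconstrained minimization [6]. Two lines of work bear on its proof.

**Convergence of penalized BLO.** The closest work is [1], which contains the only earlier proof of the full theorem that we know. Its conference predecessor [2] treats a log barrier without functional constraints, using three lemmas and an additional relaxed value-function. Later results concern different approximations. Lu and Mei [7] analyze a minimax penalty for convex LL problems on compact domains. Royset [8] proves stability of a lifted problem under calmness, and notes that barriers are problematic without strict feasibility. Cao et al. [9] prove epiconvergence of a pessimistic scheme and, like [1], pass to minimizers through [10, Proposition 4.6].

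**Strictly feasible points and coverings.** The ingredients of our proof have precedents. Mitsos, Lemonidis and Barton [11] use LL Slater points to bound the LL value from above over regions of the UL space. A strictly feasible point also appears in the proof of [1, Lemma 2], and our estimate at feasible points is the one behind [1, Lemma 4]. Testing only against strictly feasible points, as in Corollary 1 below, is familiar from generalized semi-infinite programming [12]. Expressing epi-limits through lower bounds on neighborhoods and compact sets is standard [13, Chapter 7]. What we add is a direct estimate of the total penalty on explicit open sets, which replaces the sequential analysis of the two layers.

## 3 The BVFSM Approximation

This section recalls the construction of [1].

### 3.1 Single-level Approximate Problems

Put $\mathcal W:=\mathcal X\times\mathbb R^n$. Neighborhoods in $\mathcal X$ and $\mathcal W$ are relative to these sets. Let $\mathcal M\subset\mathcal W$ be the feasible set of Eq. (1), and define

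$$
\varphi(x):=\inf\{F(x,y):(x,y)\in\mathcal M\}.\tag{2}
$$

We use $\inf\emptyset=+\infty$, and argmin denotes the set of points attaining the infimum.

List all the constraint functions $H_j$ and $h_j$ together as $G_1,\dots,G_r$. For nonnegative $\mu_k,\theta_k\to0$ and auxiliary functions $B_k,P_{0,k},\dots,P_{r,k}$, BVFSM defines

$$
f_k^*(x):=\inf_z\Big\{f(x,z)+\sum_{j=1}^{J'}B_k\big(h_j(x,z)\big)+\frac{\mu_k}{2}\|z\|^2\Big\},\tag{3}
$$

$$
\varphi_k(x):=\inf_y\big\{F(x,y)+R_k(x,y)\big\},\tag{4}
$$

where the total penalty is

$$
R_k(x,y):=P_{0,k}\big(f(x,y)-f_k^*(x)\big)+\sum_{i=1}^rP_{i,k}\big(G_i(x,y)\big)+\frac{\theta_k}{2}\|y\|^2.\tag{5}
$$

None of these infima needs to be attained. To allow infinite values of $f_k^*$, set $P_{0,k}(-\infty)=0$ and $P_{0,k}(+\infty)=+\infty$.

### 3.2 Auxiliary Functions

**Definition 1.** Non-decreasing functions $P_{i,k},B_k:\mathbb R\to[0,+\infty]$ are *admissible* if, for every $i$ and every $\varepsilon>0$, as $k\to\infty$,

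$$
P_{i,k}(0)\to0,\qquad P_{i,k}(\varepsilon)\to+\infty,\qquad B_k(-\varepsilon)\to0,\qquad B_k(0)=+\infty .
$$

Every choice permitted in [1, Theorem 1] is admissible. There, each function is built from a nonnegative non-decreasing $\rho(\cdot\,;\sigma)$, with positive parameters tending to zero.

- $B_k$ is a *standard barrier*: $\rho(\omega;\sigma)\to0$ as $\sigma\to0$ for $\omega<0$, and $\rho(\omega;\sigma)\to\infty$ as $\omega\uparrow0$. Monotonicity gives $B_k(0)=+\infty$.
- $P_{i,k}$ may be a *penalty*. By definition it vanishes for $\omega\le0$ and tends to infinity with $k$ for $\omega>0$.
- $P_{i,k}$ may be a *modified barrier* $\rho(\omega-\sigma_k^{(2)};\sigma_k^{(1)})$, where $\rho$ is a standard barrier. Then $P_{i,k}(0)\to0$ is the parameter hypothesis of that theorem, and $P_{i,k}(\varepsilon)=+\infty$ once $\sigma_k^{(2)}\le\varepsilon$.

We assume admissibility from now on. In particular, $R_k\ge0$.

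## 4 Theoretical Analysis

We first prove the theorem, and then compare the argument with the original one.

### 4.1 Convergence Analysis

**Definition 2.** Extended-real-valued functions $\psi_k$ on $\mathbb R^m$ *epiconverge* to $\psi$, written $\psi_k\xrightarrow{e}\psi$, if at every $x$:

1. $\liminf_k\psi_k(x_k)\ge\psi(x)$ whenever $x_k\to x$;
2. $\limsup_k\psi_k(x_k)\le\psi(x)$ for at least one sequence $x_k\to x$.

We write $\psi+\delta_{\mathcal X}$ for the function equal to $\psi$ on $\mathcal X$ and to $+\infty$ elsewhere. Put $h:=\max_jh_j$, with $h\equiv-1$ if $J'=0$.

**Assumption 1.**

1. The functions $F,f,H_j,h_j$ are continuous on $\mathcal W$.
2. For each $c\in\mathbb R$, every point of $\mathcal X$ has a neighborhood $N$ such that $\{(x,y):x\in N,\ F(x,y)\le c\}$ is bounded.
3. For each $x\in\mathcal X$, no zero of $h(x,\cdot)$ is a local minimizer of $h(x,\cdot)$.

Item 2 is the locally uniform level-boundedness assumed in [1]. The theorem in [1] is formulated with one constraint on each level, and in that setting [1, Assumption 1] implies ours. Item 3 is vacuous without LL constraints. Section 5.1 explains why it concerns the maximum when there are several.

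The following lemma, proved in Appendix A, is the only preparation.

**Lemma 1.** *Under Assumption 1:*

1. *$R_k(x,y)\to0$ for every $(x,y)\in\mathcal M$.*
2. *Every point of $\mathcal W\setminus\mathcal M$ has an open neighborhood $U$ with $\inf_UR_k\to+\infty$.*

**Theorem 1 (Convergence for Optimistic BLO).** *Under Assumption 1:*

1. *$\varphi_k+\delta_{\mathcal X}\xrightarrow{e}\varphi+\delta_{\mathcal X}$.*
2. *The optimal values converge: $\inf_{\mathcal X}\varphi_k\to\inf_{\mathcal X}\varphi$. Moreover, if $x_\ell\in\operatorname{argmin}_{\mathcal X}\varphi_\ell$ along a subsequence and $x_\ell\to\tilde x$, then $\tilde x\in\operatorname{argmin}_{\mathcal X}\varphi$.*

The limit in part 2 contains both the limsup inequality and the subsequential limit stated in [1, Theorem 1].

*Proof.* For $(x,y)\in\mathcal M$, Lemma 1(1) gives $\varphi_k(x)\le F(x,y)+R_k(x,y)\to F(x,y)$. Taking the infimum over feasible $y$, and then over $x$, we obtain

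$$
\limsup_k\varphi_k(x)\le\varphi(x)\quad(x\in\mathcal X),\qquad\limsup_k\Big(\inf_{\mathcal X}\varphi_k\Big)\le\inf_{\mathcal X}\varphi.\tag{6}
$$

For the lower bound, let $C\subset\mathcal X$ be closed and let $c<\inf_C\varphi$ be real. We claim that $C$ has an open neighborhood $V$ in $\mathcal X$ such that

$$
\inf_V\varphi_k\ge c\quad\text{for all large }k.\tag{7}
$$

The set $K:=\{(x,y)\in\mathcal W:F(x,y)\le c\}$ is closed. It is also bounded, because finitely many of the neighborhoods in Assumption 1(2) cover $\mathcal X$. By the choice of $c$, the compact set $K\cap(C\times\mathbb R^n)$ misses $\mathcal M$. Cover it by finitely many neighborhoods from Lemma 1(2), and let $U$ be their union. Then $\inf_UR_k\to+\infty$.

The projection of $K\setminus U$ to $\mathcal X$ is compact and misses $C$. Let $V$ be its complement in $\mathcal X$. A pair $(x,y)$ with $x\in V$ either lies outside $K$, where $F+R_k\ge F>c$, or lies in $K\cap U$, where

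$$
F+R_k\ge\inf_KF+\inf_UR_k\to+\infty.
$$

This proves Eq. (7).

For $x\in\mathcal X$, Eq. (7) with $C=\{x\}$ and arbitrary $c<\varphi(x)$ gives the first condition of Definition 2. Eq. (6) gives the second with the constant sequence. For $x\notin\mathcal X$, all the functions in part 1 equal $+\infty$ near $x$. Part 1 follows.

Eq. (7) with $C=\mathcal X$, together with Eq. (6), gives $\inf_{\mathcal X}\varphi_k\to\inf_{\mathcal X}\varphi$. Finally, $\tilde x\in\mathcal X$, and Eq. (7) with $C=\{\tilde x\}$ gives

$$
\varphi(\tilde x)\le\liminf_\ell\varphi_\ell(x_\ell)=\lim_\ell\Big(\inf_{\mathcal X}\varphi_\ell\Big)=\inf_{\mathcal X}\varphi.\qquad\square
$$

The same argument finds the limit when Assumption 1(3) fails. Define

$$
\mathcal M^\circ:=\{(x,y)\in\mathcal W:\ G_i(x,y)\le0\text{ for all }i,\ \ f(x,y)\le f(x,z)\text{ whenever }h(x,z)<0\},
$$

and let $\varphi^\circ$ be given by Eq. (2) with $\mathcal M^\circ$ in place of $\mathcal M$.

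**Corollary 1 (Convergence without Constraint Qualification).** *Under Assumption 1(1)–(2) alone, Theorem 1 holds with $\varphi^\circ$ in place of $\varphi$. Consequently, $\varphi_k+\delta_{\mathcal X}\xrightarrow{e}\varphi+\delta_{\mathcal X}$ if and only if $\varphi^\circ=\varphi$ on $\mathcal X$.*

*Proof.* The proof of Lemma 1(1) compares $y$ only with strictly feasible points. The proof of Lemma 1(2) uses Assumption 1(3) only to obtain a strictly feasible point with a smaller LL objective, which the definition of $\mathcal M^\circ$ now supplies. Thus Lemma 1 holds for $\mathcal M^\circ$, and the proof of Theorem 1 applies unchanged. The last assertion follows because Definition 2 determines the limit uniquely. $\square$

### 4.2 Comparison with the Existing Proof

Table 1 shows what becomes of each step of [1]. The saving comes from proving a lower bound on fixed open sets. Such a bound survives finite unions and minimization over $y$, and it applies to any sequence or subsequence in the set. We therefore never select approximate solutions $y_k$ or prove that a cluster point is feasible.

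**Table 1.** Steps of the proof in [1] and their counterparts here.

| Step in [1] | In this proof |
|---|---|
| Lemma 1(3): bounded penalties at moving arguments $\omega_k$ force $\limsup\omega_k\le0$ | Not needed, since only a fixed argument $\varepsilon$ is used |
| Lemma 2: upper limit of $f_k^*(x_k)$ along every convergent sequence | One substitution of a fixed $z$, which need not be nearly optimal |
| Lemma 3: contradiction, choice of $y_k$, a subsequence, and passage to the limit in three kinds of constraint | One finite cover |
| Lemma 4: upper bound at feasible points | Retained as Lemma 1(1) |
| Minimizers and values through [10, Proposition 4.6] | Eq. (7) with $C=\mathcal X$ and $C=\{\tilde x\}$ |

## 5 Illustrative Examples

Two examples mark the scope of the theorem. Neither is used in its proof.

### 5.1 BLO with Several LL Constraints

In [1], the condition that $0$ is not a local optimal value is imposed on each $h_j$ separately, and the case of several constraints is described as parallel. For $J'\ge2$ the separate conditions do not suffice. Take $n=1$, no UL constraint, and

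$$
F=(y-1)^2,\qquad f=y,\qquad h_1=-y,\qquad h_2=y(1-y).
$$

All zeros of $h_1$ and $h_2$ are simple, so the separate conditions hold. The LL feasible set is $\{0\}\cup[1,\infty)$, which gives $\mathcal S(x)=\{0\}$ and $\varphi\equiv1$.

However, the strictly feasible set is $(1,\infty)$. Hence $\mathcal M^\circ=\mathcal X\times\{0,1\}$ and $\varphi^\circ\equiv0$. By Corollary 1, the optimal values of BVFSM tend to $0$ rather than $1$. A joint condition such as Assumption 1(3) is therefore needed.

### 5.2 Pessimistic BLO

The pessimistic analogue [1, Corollary 1] concerns $\varphi^p(x):=\max_{y\in\mathcal S(x)}F(x,y)$. We do not claim it, because it requires a further hypothesis. Take $\mathcal X=[0,1]$, $n=1$, no functional constraints, and

$$
F=x+y^2,\qquad f=y^2\big((y-1)^2+x\big).
$$

Then $\mathcal S(0)=\{0,1\}$ and $\mathcal S(x)=\{0\}$ for $x>0$. Thus $\varphi^p(0)=1$ and $\varphi^p(x)=x$ for $x>0$, so $\varphi^p$ has no minimizer.

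Here $f_k^*\equiv0$, and with the quadratic penalty the approximations of [1] are

$$
\varphi_k^p(x)=\max_y\Big\{F(x,y)-\frac{f(x,y)^2}{2\sigma_k}-\frac{\theta_k}{2}y^2\Big\}.
$$

For each $k$, the maximand is continuous and tends to $-\infty$ as $|y|\to\infty$, uniformly in $x$. So $\varphi_k^p$ is continuous and has a minimizer in $[0,1]$. A subsequence of these minimizers converges, and its limit cannot minimize $\varphi^p$. The same happens for $F=x-(y-1)^2$, where $-F$ is level-bounded. The related result [9, Theorem 2] assumes that $\varphi^p$ is lower semicontinuous, which excludes both cases.

## 6 Conclusions

The convergence theorem for optimistic BVFSM follows from the behavior of its total penalty, which vanishes in the limit at feasible points and diverges uniformly near infeasible ones. One covering argument turns this into epiconvergence, convergence of optimal values, and optimality of limits of minimizers. The constraint qualification serves only to identify the limit with the original bi-level problem.

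## Appendix A: Proof of Lemma 1 in Section 4.1

**(1)** *$R_k(x,y)\to0$ for every $(x,y)\in\mathcal M$.*

*Proof.* The expression minimized in Eq. (3) is $+\infty$ unless $h(x,z)<0$. In that case it is at least $f(x,z)\ge f(x,y)$. Hence $f_k^*(x)\ge f(x,y)$, and every auxiliary function in Eq. (5) has a nonpositive argument. By monotonicity,

$$
0\le R_k(x,y)\le\sum_{i=0}^rP_{i,k}(0)+\frac{\theta_k}{2}\|y\|^2\to0.\qquad\square
$$

**(2)** *Every $(\bar x,\bar y)\in\mathcal W\setminus\mathcal M$ has an open neighborhood $U$ with $\inf_UR_k\to+\infty$.*

*Proof.* If $G_i(\bar x,\bar y)>\varepsilon$ for some $i$ and some $\varepsilon>0$, take $U=\{G_i>\varepsilon\}$. On this set, $R_k\ge P_{i,k}(\varepsilon)\to+\infty$.

Otherwise $\bar y$ is LL feasible but not LL optimal, so some $z$ satisfies $h(\bar x,z)\le0$ and $f(\bar x,z)<f(\bar x,\bar y)$. By Assumption 1(3) and continuity of $f$, we may move $z$ slightly to have $h(\bar x,z)<0$ as well. For small $\varepsilon>0$, the point $(\bar x,\bar y)$ then lies in the open set

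$$
U:=\{(x,y)\in\mathcal W:\ h(x,z)<-\varepsilon,\ \ f(x,y)>f(x,z)+2\varepsilon\}.
$$

For all large $k$ we have $\sum_{j=1}^{J'}B_k(-\varepsilon)+\frac{\mu_k}{2}\|z\|^2\le\varepsilon$. For these $k$, substituting $z$ into Eq. (3) gives, at every $(x,y)\in U$,

$$
f_k^*(x)\le f(x,z)+\varepsilon<f(x,y)-\varepsilon.
$$

Therefore $\inf_UR_k\ge P_{0,k}(\varepsilon)\to+\infty$. $\square$
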